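# Beyond matchings: estimating any list of quadratic observables on a fermionic Gaussian state

Claude

*Autonomous unpublished manuscript*

## Abstract

How many copies of a fermionic Gaussian state are needed to estimate a prescribed list of quadratic observables, and is it enough to count particles in rotated modes? For every list, sample size and bound on the number of copies measured jointly, we determine the minimax total squared error over all $m$-mode Gaussian states up to universal constants. It is the value of an explicit semidefinite program of polynomial size. The lower bound allows arbitrary adaptive measurements with classical memory between blocks of copies. The upper bound uses a nonadaptive sequence of weak measurements, adjusted in advance to cancel their mean back-action. Gaussian operations can be worse by a factor of order $m$. Suppose the covariance has norm at most $1/2$ and lies in a known, typical $m$-dimensional subspace. Tomography to small trace-norm error $\varepsilon$ then takes $\Theta(m/\varepsilon^2)$ copies measured one at a time. With Gaussian unitaries, Gaussian ancillas and occupation measurements it takes $\Theta(m^2/\varepsilon^2)$, even when these act adaptively on all copies together.

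## 1 Introduction

A fermionic Gaussian state on $m$ modes is fixed by about $2m^2$ two-point correlations. An experiment often needs far fewer numbers, such as some currents, some multipole moments, or the coordinates of the state in a known model. Each of these observables may involve every mode, and they need not commute.

If each observable is a single Majorana pair, the list is a graph. Disjoint edges commute, so an edge coloring schedules the measurements. By Vizing's theorem, the number of colors needed is the maximum degree, up to one. Dense coefficient matrices offer no such schedule. One can diagonalize the observables separately or estimate the entire covariance, but for $m$ generic observables either choice costs a factor of order $m$. We ask what replaces the degree, and which measurement replaces a matching.

For the whole covariance, matchings are optimal. Zhang's edge-coloring protocol learns every Gaussian state from $\tilde O(m^3/\varepsilon^2)$ single copies [1]. Rubin proved the cubic lower bound [2], a logarithm-free upper bound [3, Theorem 2.2], and the Frobenius-norm rate $\max\{m^3/k,m^2\}/\varepsilon^2$ for blocks of $k$ copies [3, Theorem 2.3]. The collective tomography rate is quadratic [4].

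For partial information, matchgate shadows [5, 6] estimate every normalized quadratic observable with variance of order $m$, and mode-independent bounds hold at fixed particle number [7]. Optimal joint measurements of Majorana monomials are studied in [8, 9]. For arbitrary observables at sufficiently high precision, Chen, Gong and Zhou characterize the single-copy cost of shadow tomography through an optimization over all states and measurements [10]. On Fock space, that optimization has exponential size.

We give a polynomial-size answer for every quadratic list on Gaussian states, with no logarithmic loss and no precision threshold. For orthonormal coefficient matrices $A_\alpha$, the degree becomes $\|\sum_\alpha A_\alpha^TA_\alpha\|$. It is bounded for a random list of $m$ observables, so one copy measures all of them with constant variance. We also prove that Gaussian operations cannot reproduce this performance, even with unlimited quantum memory. Separations between Gaussian and non-Gaussian fermionic measurements are described as largely unexplored in [11].

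Several ingredients are established. Pointer models for noncommuting observables go back to Arthurs and Kelly [12, 13]. Combining a Fisher-information budget with the van Trees inequality follows Gill and Massar [14]. Our matrix-valued budget refines Rubin's trace budget [2], whose mechanism comes from [15]. The linear minimax program is in the tradition of Pinsker; classical versions for spectral constraints, tight up to logarithms, appear in [16]. Our bounded prior is modeled on truncation proofs of noncommutative Khintchine inequalities [17]. The use of attenuation is suggested by [1], although here it serves the lower bound. The additional steps are the compensated weak measurement, a prior that loses only a constant, and a rank-two martingale bound for Gaussian protocols.

## 2 Model and results

Let $\gamma_1,\dots,\gamma_{2m}$ be Majorana operators, and let $\mathfrak g$ be the real antisymmetric matrices of size $2m$. For real matrices put $\langle X,Y\rangle=\frac12\operatorname{tr}X^TY$ and $|X|^2=\langle X,X\rangle$. The operator and trace norms are $\|\cdot\|$ and $\|\cdot\|_1$. For $X\in\mathfrak g$, define

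$$Q(X)=\sum_{a<b}X_{ab}\,i\gamma_a\gamma_b .$$

In suitable modes, $Q(X)=\sum_j\lambda_j(2n_j-1)$ with $\lambda_j\ge0$ and $\sum_j\lambda_j^2=|X|^2$. Hence $\|X\|\le|X|$ and $\|Q(X)\|=\frac12\|X\|_1\le\sqrt m\,|X|$.

The covariance $\Gamma\in\mathfrak g$ of a state is defined by $\operatorname{Tr}\rho Q(X)=\langle X,\Gamma\rangle$. It satisfies $\|\Gamma\|\le1$, so $|\Gamma|^2\le m$. Each $\Gamma\in\mathfrak g$ with $\|\Gamma\|\le1$ determines one Gaussian state $\rho_\Gamma$. Set

$$\chi(\rho)=\max_{|X|=1}\operatorname{Var}_\rho Q(X).$$

Wick's rule gives $\operatorname{Var}_{\rho_\Gamma}Q(X)=|X|^2-\frac12\operatorname{tr}(X\Gamma X\Gamma)$. Thus $\chi\le2$ on all Gaussian states.

We identify a tuple $E=(E_1,\dots,E_r)$ with the map $v\mapsto E_v=\sum_\alpha v_\alpha E_\alpha$, whose adjoint is $E^*$. Put

$$\mathsf h(E)=\max_{|v|=1}|E_v|,\qquad \mathsf d(E)=\Big\|\sum_\alpha E_\alpha^TE_\alpha\Big\|^{1/2}.$$

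For a positive operator $F=EE^*$ on $\mathfrak g$, the *degree matrix* is $\operatorname{Deg}F=\sum_\alpha E_\alpha^TE_\alpha$. Up to normalization this is a partial trace, so it depends linearly and positively on $F$ alone. If $F$ projects onto the edges of a graph on the Majorana labels, $\operatorname{Deg}F$ is the diagonal matrix of vertex degrees. In particular, $\operatorname{Deg}I=(2m-1)I$. Define the compact convex sets

$$\mathcal P_k=\{F:0\le F\le I,\ \operatorname{Deg}F\le kI\},\qquad \mathcal S=\{S:S\ge0,\ \operatorname{Deg}S\le I\}.$$

A *$k$-copy protocol* repeatedly applies an arbitrary POVM to at most $k$ fresh copies. Its choices may depend on earlier outcomes, but it keeps no quantum system between blocks. For a list $A=(A_1,\dots,A_r)$ in $\mathfrak g$, let

$$\mathcal R_{N,k}(A)=\inf\ \sup_{\|\Gamma\|\le1}\ \mathbb E_{\rho_\Gamma}\sum_\alpha\big(\hat a_\alpha-\langle A_\alpha,\Gamma\rangle\big)^2 .$$

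The infimum is over all estimators and all $k$-copy protocols using at most $N$ copies. The case $k=N$ allows every collective measurement. Define

$$\Phi_{N,k}(A)=\max_{S\in\mathcal S}\ \min_{F\in\mathcal P_k}\ \operatorname{tr}\big[A^*(S^{-1}+NF)^{-1}A\big],\tag{1}$$

where $(S^{-1}+NF)^{-1}$ means $S^{1/2}(I+NS^{1/2}FS^{1/2})^{-1}S^{1/2}$.

**Theorem 1.** *For every $m\ge1$, every list $A$ and all integers $1\le k\le N$,*

$$\tfrac1{30}\,\Phi_{N,k}(A)\le\mathcal R_{N,k}(A)\le80\,\Phi_{N,k}(A).$$

*The upper bound holds for nonadaptive protocols made of weak measurements of quadratic observables. The quantity (1) is the value of a semidefinite program of size polynomial in $m$ and $r$.*

For a nonzero subspace $V\subseteq\mathfrak g$ with orthogonal projector $P_V$, put

$$\Delta(V)=\|\operatorname{Deg}P_V\|,\qquad \kappa(V)=\max\{1,\Delta(V)\},\qquad \mu(V)=\max_{X\in V,\ |X|=1}\|X\|^2 .$$

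The next statement takes the place of the edge-coloring bound. Its upper bound also covers non-Gaussian inputs.

**Theorem 2.** *There is a one-copy measurement with outcome $\hat\Gamma\in V$ such that, for every state $\rho$ and every $X\in V$, we have $\mathbb E\hat\Gamma=P_V\Gamma$ and*

$$\operatorname{Var}\langle X,\hat\Gamma\rangle\le\min\Big\{(30+5\chi(\rho))\,\kappa(V)|X|^2,\ \ 20\,\kappa(V)|X|^2+5\|Q(X)\|^2\Big\}.$$

*On Gaussian states this is at most $40\kappa(V)|X|^2$. Conversely, every one-copy estimator of $P_V\Gamma$ that is unbiased on Gaussian states has variance at least $\kappa(V)$ in some unit direction at the maximally mixed state.*

A *Gaussian protocol* holds all its copies at once. In finitely many steps it appends Gaussian ancillas, applies Gaussian unitaries and measures occupations of single modes. Each step may depend on earlier outcomes and private randomness. Classical post-processing is unrestricted.

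**Theorem 3.** *Let $V$ be a known subspace of dimension $r\ge1$, and let $0<\varepsilon\le10^{-3}$. Consider learning $\rho_\Gamma$ to trace-norm error $\varepsilon$ with probability at least $2/3$, given that $\Gamma\in V$ and $\|\Gamma\|\le1/2$. The following hold with universal constants.*

*(a) A nonadaptive single-copy protocol uses $O(r\kappa(V)/\varepsilon^2)$ copies. Every protocol needs $\Omega(r/\varepsilon^2)$.*

*(b) A Gaussian protocol uses $O(rm/\varepsilon^2)$ copies. Every Gaussian protocol needs $\Omega\big(r^2/(m\mu(V)\varepsilon^2)\big)$.*

*(c) With probability at least $1-2e^{-m}$, a uniformly random $V$ of dimension $m$ has $\mu(V)\le144/m$ and $\kappa(V)\le144$. For such $V$, the single-copy complexity is $\Theta(m/\varepsilon^2)$ and the Gaussian complexity is $\Theta(m^2/\varepsilon^2)$.*

## 3 A compensated weak measurement

A weak measurement of $Q(X)$ with strength $s>0$ has Kraus operators

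$$M_x=(s/2\pi)^{1/4}\exp\big[-s(x-Q(X))^2/4\big],\qquad x\in\mathbb R .$$

It reads a weighted particle count through noise of variance $1/s$, without resolving the individual occupations. Nothing in this section assumes a Gaussian input.

**Lemma 4.** *Let $E$ be an $r$-tuple in $\mathfrak g$ with $\mathsf h(E),\mathsf d(E)\le1$. A nonadaptive random sequence of $12mr^2$ weak measurements on one copy returns $y\in\mathbb R^r$ such that, for every state and every $v\in\mathbb R^r$, we have $\mathbb Ey=E^*\Gamma$ and*

$$\operatorname{Var}(v\cdot y)\le\min\big\{(30+5\chi(\rho))|v|^2,\ \ 20|v|^2+5\|Q(E_v)\|^2\big\}.$$

### 3.1 A norm for back-action

Let $\Lambda$ be a linear map on real matrices of size $2m$, acting on tuples entry by entry. Write $\|\Lambda\|_\star$ for the least $c$ such that

$$|\Lambda X|\le c|X|,\qquad\|\Lambda X\|_1\le c\|X\|_1,\qquad\mathsf d(\Lambda E)\le c\,\mathsf d(E)$$

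for all matrices $X$ and tuples $E$. This norm is submultiplicative. If $\Lambda X=\int aXb\,d\nu$ for real normal matrices $a,b$ and a positive measure $\nu$, then

$$\|\Lambda\|_\star\le\Big\|\int a^Ta\,d\nu\Big\|^{1/2}\Big\|\int b^Tb\,d\nu\Big\|^{1/2}.\tag{2}$$

For the Euclidean norm, apply Cauchy–Schwarz to $\int\langle a^TY,Xb\rangle\,d\nu$. For $\mathsf d$, stack the entries of $E$ into a block column $\mathbf E$, whose operator norm is $\mathsf d(E)$. Then apply Cauchy–Schwarz to $\int u^T(I\otimes a)\mathbf E\,b\,w\,d\nu$ for unit vectors $u,w$. Tuples of length one give the same operator-norm bound for the adjoint map $Y\mapsto\int a^TYb^T\,d\nu$, and duality gives the trace-norm bound.

Write $\operatorname{ad}_XY=[X,Y]$. For a tuple in $\mathfrak g$ with $M=\sum_\alpha E_\alpha^TE_\alpha$,

$$\sum_\alpha\operatorname{ad}_{E_\alpha}^2Y=-MY-YM-2\sum_\alpha E_\alpha YE_\alpha .$$

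By (2), this map has norm at most $4\mathsf d(E)^2$. Also $\|\operatorname{ad}_{E_\alpha}\|_\star\le2\mathsf d(E)$. For $u\ge0$, the map $\exp(\frac u2\operatorname{ad}_{E_\alpha}^2)$ is the average of the orthogonal conjugation $\exp(p\operatorname{ad}_{E_\alpha})$ over $p\sim N(0,u)$, so it is a contraction. Taylor's formula therefore gives

$$\Big\|\frac1r\sum_\alpha\exp\big(\tfrac s2\operatorname{ad}^2_{E_\alpha}\big)-I\Big\|_\star\le\frac{2s}r\,\mathsf d(E)^2+2s^2\,\mathsf d(E)^4.\tag{3}$$

### 3.2 The schedule

Set $L=12mr^2$, $\tau=1/(18L)$ and $s=r\tau$. Starting from $E^1=E$, define

$$K_t=\frac1r\sum_\alpha\exp\big(\tfrac s2\operatorname{ad}^2_{E^t_\alpha}\big),\qquad E^{t+1}=K_t^{-1}E^t .\tag{4}$$

The map $K_t$ will be the mean disturbance caused by step $t$. Its inverse adjusts the later observables.

If $\mathsf d(E^t)\le2$, then (3) gives $\|K_t-I\|_\star\le8\tau+32r^2\tau^2\le9\tau$. By induction,

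$$\|K_t^{-1}\cdots K_1^{-1}\|_\star\le(1-9\tau)^{-t}\le(1-9L\tau)^{-1}=2\qquad(t\le L).$$

All these maps preserve $\mathfrak g$. Thus, for $t\le L+1$,

$$\mathsf d(E^t)\le2,\qquad\mathsf h(E^t)\le2,\qquad\|Q(E_v^t)\|\le2\|Q(E_v)\|.\tag{5}$$

Draw $\alpha_1,\dots,\alpha_L$ independently and uniformly from $\{1,\dots,r\}$. At step $t$, measure $Q(X_t)$ with strength $s$, where $X_t=E^t_{\alpha_t}$. Call the outcome $x_t$, and return

$$y_\alpha=\frac rL\sum_{t:\,\alpha_t=\alpha}x_t .$$

### 3.3 Mean and variance

*Proof of Lemma 4.* Take $|v|=1$ and put $a=\langle E_v,\Gamma\rangle$. Then $v\cdot y=\sum_tc_tx_t$ with $c_t=rv_{\alpha_t}/L$.

Condition on the indices. By Fourier transformation, the measurement maps an input vector $\psi$ to the pointer wavefunction

$$\phi(p)\,U(p)\psi,\qquad U(p)=e^{-ip_LQ(X_L)/2}\cdots e^{-ip_1Q(X_1)/2},$$

and reads the commuting operators $x_t=2i\,\partial/\partial p_t$. Here $\phi^2$ is the density of $N(0,sI_L)$.

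The anticommutation relations give $e^{ipQ(X)/2}Q(Y)e^{-ipQ(X)/2}=Q(e^{-p\operatorname{ad}_X}Y)$. Define

$$R_t=e^{-p_1\operatorname{ad}_{X_1}}\cdots e^{-p_{t-1}\operatorname{ad}_{X_{t-1}}},\qquad Z=\sum_tc_tR_tX_t .$$

Each $R_t$ is an orthogonal conjugation. Applying $\sum_tc_tx_t$ to the wavefunction gives $\phi\,U\,[Q(Z)-i\,c\cdot p/s]\psi$. The second term is an imaginary scalar, so it contributes no cross term to the squared norm. Since $\mathbb E|c|^2/s=r/(Ls)=18$, we obtain

$$\mathbb E(v\cdot y)=\mathbb E\langle Z,\Gamma\rangle,\qquad\mathbb E(v\cdot y-a)^2=18+\mathbb E\operatorname{Tr}\rho\,(Q(Z)-a)^2.\tag{6}$$

Mixed inputs follow by linearity. On the right-hand sides, the expectations are over independent classical variables $\alpha_t$ and $p_t\sim N(0,s)$.

Put $H_t=R_tE_v^t$. Given the variables before step $t$, the mean of $H_{t+1}$ is $R_tK_tE_v^{t+1}=H_t$. Hence $H_t$ is a martingale starting at $E_v$. Split

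$$Z=\frac1L\sum_tH_t+Z',\qquad Z'=\frac1L\sum_tR_t\big(rv_{\alpha_t}X_t-E_v^t\big).$$

The summands in $LZ'$ are martingale differences. By (5), each has mean square at most $r\sum_\alpha v_\alpha^2|E_\alpha^t|^2\le4r$. It follows that $\mathbb EZ=E_v$, which proves unbiasedness, and that $\mathbb E\|Q(Z')\|^2\le4rm/L\le1/3$. Use the triangle inequality, convexity and $(x+z)^2\le\frac54x^2+5z^2$ in (6):

$$\operatorname{Var}(v\cdot y)\le20+\tfrac54\max_t\ \mathbb E\operatorname{Tr}\rho\,(Q(H_t)-a)^2 .\tag{7}$$

The last expectation equals $\mathbb E\operatorname{Tr}\rho\,Q(H_t)^2-a^2$, which is at most $4\|Q(E_v)\|^2$. This proves the second variance bound.

The same expectation also equals $\mathbb E\operatorname{Var}_\rho Q(H_t)+\operatorname{Var}\langle H_t,\Gamma\rangle$. The first term is at most $4\chi(\rho)$. To bound the second, condition on the variables before step $t$, and set $\Gamma'=R_t^*\Gamma$ and $Y=E_v^{t+1}$. Then $\|\Gamma'\|\le1$ and $|Y|\le2$. Taylor's formula gives

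$$\langle H_{t+1},\Gamma\rangle=\langle Y,\Gamma'\rangle-p_t\langle X_t,[Y,\Gamma']\rangle+e_t,\qquad|e_t|\le16\sqrt m\,p_t^2 .$$

The linear term has mean square

$$\tau\sum_\alpha\langle E_\alpha^t,[Y,\Gamma']\rangle^2\le\tau\,\mathsf h(E^t)^2\,\big|[Y,\Gamma']\big|^2\le64\tau .$$

The remainder has mean square at most $768ms^2\le4\tau$. Each martingale increment therefore has variance at most $(8+2)^2\tau$, and $\operatorname{Var}\langle H_t,\Gamma\rangle\le100L\tau<6$. Substitution in (7) gives the first bound. $\square$

## 4 The information in a block of copies

Let $\mathcal I(\Gamma)$ be the classical Fisher information matrix of a protocol's complete record, regarded as an operator on $\mathfrak g$.

A balanced beam splitter with a fresh environment in the state $\rho_{2\Gamma}$ defines a Gaussian channel $\mathcal N_\Gamma$. It averages the two covariances, so

$$\mathcal N_\Gamma(\rho_{2X})=\rho_{\Gamma+X}\qquad(\|\Gamma\|,\|X\|\le1/2).\tag{8}$$

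Thus $\mathcal I(\Gamma)$ is four times the information at zero of the protocol that first applies $\mathcal N_\Gamma$ to each copy. This modification preserves the block size, and it sends Gaussian protocols to Gaussian protocols.

**Lemma 5.** *For a $k$-copy protocol on at most $N$ copies, $\mathcal I(0)\in N\mathcal P_k$. Moreover, $\mathcal I(\Gamma)\in4N\mathcal P_k$ whenever $\|\Gamma\|\le1/2$.*

*Proof.* By (8), only $\Gamma=0$ needs proof. Write a POVM on $j\le k$ copies as $2^{jm}\sigma_y\,q(dy)$, where $q$ is the outcome law at zero. The states $\sigma_y$ average to the maximally mixed state.

The derivative of $\rho_\Gamma^{\otimes j}$ at zero in direction $X$ is $2^{-jm}Q(X^{\oplus j})$. The score is therefore $\operatorname{Tr}\sigma_yQ(X^{\oplus j})=\langle X,Y_y\rangle$, where $Y_y$ is the sum of the $j$ marginal covariances of $\sigma_y$. Since $\|Y_y\|\le j$, the information $F$ of this block obeys

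$$\operatorname{Deg}F=\mathbb E\,Y_y^TY_y\le jkI,\qquad\langle X,FX\rangle\le\mathbb E\operatorname{Tr}\sigma_yQ(X^{\oplus j})^2=j|X|^2 .$$

Scores of successive blocks are martingale differences, so their expected conditional information matrices add. The block sizes sum to at most $N$ on every history. $\square$

*Proof of Theorem 2.* Let $A$ be an orthonormal basis of $V$, and write $\kappa=\kappa(V)$. Apply Lemma 4 to $E=A/\sqrt\kappa$ and return $\hat\Gamma=\sqrt\kappa\,A_y$. For $X=A_w$, the choice $v=\sqrt\kappa\,w$ gives both variance bounds.

Conversely, suppose an unbiased estimator has covariance at most $\lambda I$ at zero. Differentiating its mean and applying Cauchy–Schwarz gives

$$|P_VX|^2\le\sqrt\lambda\,|P_VX|\,\langle X,\mathcal I(0)X\rangle^{1/2}\qquad(X\in\mathfrak g).$$

Hence $P_V\le\lambda\mathcal I(0)$. Lemma 5 forces $\lambda\ge1$ and $\lambda\ge\Delta(V)$. $\square$

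## 5 The minimax risk

This section proves Theorem 1.

### 5.1 Linear estimators and the semidefinite program

For an $r$-tuple $B$ in $\mathfrak g$ and a positive definite $F\in\mathcal P_k$, put

$$\varphi(B,F,S)=\tfrac1N\operatorname{tr}(B^*F^{-1}B)+\operatorname{tr}\big[(A-B)^*S(A-B)\big].$$

Completing the square shows that $\min_B\varphi$ is the trace in (1). The function $\varphi$ is jointly convex in $(B,F)$ and affine in $S$. Positive definite operators are dense in $\mathcal P_k$, because $I/(2m-1)\in\mathcal P_k$. Since $\mathcal S$ is compact, the minimax theorem gives

$$\Phi_{N,k}(A)=\inf_{B,\ F>0}\ \max_{S\in\mathcal S}\varphi(B,F,S).\tag{9}$$

The inner maximization is strictly feasible. Dualizing it and taking Schur complements shows that $\Phi_{N,k}(A)$ is the infimum of $\operatorname{tr}U+\operatorname{tr}\xi$ subject to

$$F\in\mathcal P_k,\qquad\xi\ge0,\qquad\begin{pmatrix}U&B^*\\B&NF\end{pmatrix}\ge0,\qquad\begin{pmatrix}I&(A-B)^*\\A-B&\operatorname{Deg}^*\xi\end{pmatrix}\ge0 .$$

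Here $U$ and $\xi$ are symmetric matrices of sizes $r$ and $2m$, and $\operatorname{Deg}^*$ is the adjoint for the trace pairing. This is the claimed program.

Now fix $B$ and $F>0$. Factor $F=EE^*$ with $E$ invertible. On $k$ copies, the tuple $(k^{-1/2}E_\alpha^{\oplus k})_\alpha$ satisfies the hypotheses of Lemma 4, and $\rho_\Gamma^{\otimes k}$ is Gaussian. Thus $k^{-1/2}(E^*)^{-1}y$ is an unbiased estimate of $\Gamma$ with covariance at most $40F^{-1}/k$.

Average $\lfloor N/k\rfloor\ge N/(2k)$ such estimates and apply $B^*$. The risk is at most

$$\tfrac{80}N\operatorname{tr}(B^*F^{-1}B)+|(A-B)^*\Gamma|^2 .\tag{10}$$

The rank-one operator $X\mapsto\langle\Gamma,X\rangle\Gamma$ has degree matrix $\Gamma^T\Gamma\le I$, so it lies in $\mathcal S$. Hence (10) is at most $80\max_S\varphi$, and (9) proves the upper bound.

### 5.2 A bounded prior

We use the matrix van Trees inequality [18]. Suppose a parameter has prior information matrix $J$, and the experiment has prior-averaged information $\bar{\mathcal I}$. If a smooth target $\theta$ has mean Jacobian $D$, every estimator obeys

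$$\mathbb E|\hat\theta-\theta|^2\ge\operatorname{tr}\big[D(J+\bar{\mathcal I})^{-1}D^T\big].\tag{11}$$

The regularity conditions hold in both of our applications. A protocol is one POVM on a finite-dimensional space. Relative to its outcome law at zero, its likelihoods are polynomials in $\Gamma$ of bounded degree, uniformly bounded above and away from zero on $\|\Gamma\|\le1/2$. Our priors are Gaussian or cosine-squared, and our parametrizations are bounded with bounded derivatives.

A Gaussian prior on $\Gamma$ would leave the physical set, so we pass it through a bounded matrix function. Let $B$ be a tuple in $\mathfrak g$ of length $\dim\mathfrak g$ with $\mathsf d(B)\le1/2$. For a standard Gaussian vector $g$, set

$$G=B_g,\qquad\Gamma(g)=\tfrac12\sinh G .$$

Because $e^{\pm G}$ are orthogonal, $\Gamma(g)\in\mathfrak g$ has norm at most $1/2$. The derivative of $\sinh$ at $G$ is

$$\Psi_G(X)=\frac12\sum_\pm\int_0^1e^{\pm uG}Xe^{\pm(1-u)G}\,du .$$

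It is self-adjoint, preserves $\mathfrak g$, and satisfies $\|\Psi_G\|_\star\le1$. Put $K_B=\mathbb E\Psi_G$.

**Lemma 6.** *If $\mathsf d(B)\le1/2$, then $\|K_B-I\|_\star\le1/4$.*

*Proof.* Write $\delta=\mathsf d(B)$, so that $\|\mathbb EG^2\|=\delta^2$. Gaussian integration gives

$$\mathbb EG^4=\sum_{\alpha,\beta}\big[B_\alpha^2B_\beta^2+B_\alpha B_\beta^2B_\alpha+(B_\alpha B_\beta)^2\big].$$

Each of the three sums has norm at most $\delta^4$. For the last, use $\|\sum T^2\|\le\|\sum TT^T\|^{1/2}\|\sum T^TT\|^{1/2}$ with $T=B_\alpha B_\beta$.

Fix $u\in[0,1]$. Let $f(\lambda)X=\mathbb E[OXO']$, where $O=e^{\lambda uG}$ and $O'=e^{\lambda(1-u)G}$. Then $f(0)=I$, $f'(0)=0$, and

$$f''(\lambda)X=\mathbb E\big[u^2G^2OXO'+2u(1-u)\,GOXO'G+(1-u)^2OXO'G^2\big].$$

By (2), $\|f''(\lambda)\|_\star\le\sqrt3\,\delta^2$. Thus $\|f(\pm1)-I\|_\star\le\sqrt3\,\delta^2/2<1/4$. Average over the sign and $u$. $\square$

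Fix $S\in\mathcal S$ and regard $C=S^{1/2}$ as a tuple, so that $\mathsf d(C)\le1$. By Lemma 6, the continuous map

$$B\longmapsto\tfrac38C+(I-K_B)B$$

sends the ball $\mathsf d(B)\le1/2$ into itself. Brouwer's theorem supplies a fixed point. For that point, $K=K_B$ satisfies $KB=\frac38C$ and $\|K^{-1}\|_\star\le4/3$.

The Jacobian of $\Gamma(g)$ is now $\frac3{16}\Psi_GK^{-1}C$, and its mean is $\frac3{16}C$. The information about $g$ is

$$\tfrac9{256}\,C^*\Lambda\,\mathcal I(\Gamma(g))\,\Lambda^*C,\qquad\Lambda=K^{-1}\Psi_G .$$

An operator $EE^*$ lies in $\mathcal P_k$ exactly when $\mathsf h(E)\le1$ and $\mathsf d(E)\le\sqrt k$. Since $\|\Lambda\|_\star\le4/3$, it follows that $\Lambda\mathcal P_k\Lambda^*\subseteq\frac{16}9\mathcal P_k$. Lemma 5 and convexity then show that the averaged information is $\frac N4C^*FC$ for some $F\in\mathcal P_k$.

Apply (11) with $J=I$ and $\theta=A^*\Gamma(g)$. The worst-case risk is at least

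$$\tfrac9{256}\operatorname{tr}\Big[A^*C\big(I+\tfrac N4C^*FC\big)^{-1}C^*A\Big]\ge\tfrac1{30}\min_{F\in\mathcal P_k}\operatorname{tr}\big[A^*(S^{-1}+NF)^{-1}A\big].$$

Maximizing over $S$ completes the proof of Theorem 1. $\square$

For example, let $A$ be an orthonormal basis of $V$. The choice $S=I/(2m-1)$ in (1) gives $\Phi_{N,k}\ge r/(N+2m-1)$ for every $k$. If $k\ge\Delta(V)$, the choice $F=P_V$, $B=A$ in the semidefinite program gives $\Phi_{N,k}\le r/N$. So for $N\ge m$, any block size of at least $\Delta(V)$ attains the collective risk up to a constant.

## 6 The cost of Gaussian measurements

An occupation measurement can reveal only a rank-two piece of the covariance. Such a piece has small overlap with any matrix whose singular values are all small.

**Lemma 7.** *For a Gaussian protocol on $N$ copies and $\|\Gamma\|\le1/2$,*

$$\operatorname{tr}\big[P_V\mathcal I(\Gamma)\big]\le4Nm\,\mu(V).$$

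*Proof.* By (8), it suffices to prove the bound $Nm\mu(V)$ at zero. Condition on the private randomness. Pair each of the $2mN$ input Majoranas with a reference Majorana, in the pure Gaussian state $\Omega=\prod_a\frac12(I+i\gamma_a\gamma_a')$. Both marginals of $\Omega$ are maximally mixed.

Let $\Theta_t$ be the covariance of the reference, given the first $t$ outcomes. The protocol does not act on the reference, so $\Theta_t$ is a martingale with $\Theta_0=0$. Write $\Theta$ for its final value. For $a\ne b$ we have $i\gamma_a\gamma_b\,\Omega=-i\gamma_a'\gamma_b'\,\Omega$. If $M_y$ is the effect of a complete record, then

$$\partial_X\Pr(y)=\operatorname{Tr}\big[M_y\,Q(X^{\oplus N})\,\Omega\big]=-\Pr(y)\,\langle X^{\oplus N},\Theta\rangle .\tag{12}$$

Every conditional joint state is Gaussian [19]. Let $\Xi$ be its covariance just before a measurement of $i\gamma_c\gamma_e$. For the outcome $z=\pm1$, Wick's rule gives the reference increment

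$$(D_t)_{ab}=(\Theta_t-\Theta_{t-1})_{ab}=\frac{z\,(\Xi_{cb}\Xi_{ea}-\Xi_{ca}\Xi_{eb})}{1+z\,\Xi_{ce}} .$$

This matrix has rank at most two. Hence $D_t=|D_t|(uw^T-wu^T)$ for orthonormal $u,w$, and

$$|\langle X^{\oplus N},D_t\rangle|=|D_t|\,|u^TX^{\oplus N}w|\le|D_t|\,\|X\| .$$

Let $Y_t\in V$ represent the functional $X\mapsto\langle X^{\oplus N},D_t\rangle$ on $V$. Then $|Y_t|^2\le\mu(V)|D_t|^2$. By (12) and the orthogonality of martingale increments,

$$\operatorname{tr}[P_V\mathcal I(0)]=\sum_t\mathbb E|Y_t|^2\le\mu(V)\sum_t\mathbb E|D_t|^2=\mu(V)\,\mathbb E|\Theta|^2\le\mu(V)\,mN.\qquad\square$$

To pass to tomography we need two norm comparisons. Bounds of both kinds appear in [2]; a short proof fixes the constants used here.

**Lemma 8.** *If $\|\Gamma\|,\|\Gamma'\|\le1/2$, then $\|\rho_\Gamma-\rho_{\Gamma'}\|_1\le2|\Gamma-\Gamma'|$. If $|\Gamma|,|\Gamma'|\le1/10$, then $\|\rho_\Gamma-\rho_{\Gamma'}\|_1\ge\frac14|\Gamma-\Gamma'|$.*

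*Proof.* Under the normalized trace, $Q(X)$ is a Rademacher sum with variance $|X|^2$ and fourth moment at most $3|X|^4$. Hölder's inequality gives

$$|X|/\sqrt3\le\|2^{-m}Q(X)\|_1\le|X|.\tag{13}$$

By (8) and trace-norm contraction, $\|\partial_X\rho_\Gamma\|_1\le2|X|$. Integrating along the segment proves the first claim.

For the second, expand $2^m\rho_\Gamma$ in Majorana monomials, which are orthonormal for the normalized trace. Up to fixed phases, the coefficients are the Pfaffians $\operatorname{Pf}\Gamma_T$ of principal submatrices. Their derivatives are $\sum_{a<b\in T}\pm X_{ab}\operatorname{Pf}\Gamma_{T\setminus\{a,b\}}$.

The sum of $(\operatorname{Pf}\Gamma_T)^2$ over $|T|=2j$ is the $j$th elementary symmetric polynomial of the squared normal-form values of $\Gamma$. It is at most $|\Gamma|^{2j}/j!$. Cauchy–Schwarz therefore yields, for $|\Gamma|\le1/10$,

$$\|\partial_X\rho_\Gamma-2^{-m}Q(X)\|_1^2\le|X|^2\sum_{j\ge1}\binom{2j+2}2\frac{100^{-j}}{j!}\le\frac{|X|^2}{16}.$$

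Integrate with $X=\Gamma-\Gamma'$, and use (13) together with $1/\sqrt3-1/4>1/4$. $\square$

*Proof of Theorem 3.* For the upper bound in (a), average $N$ outcomes of Theorem 2. Project the average, in Euclidean norm, onto the convex set $\{\Gamma\in V:\|\Gamma\|\le1/2\}$. By Lemma 8, the mean squared trace-norm error is at most $160r\kappa(V)/N$. Markov's inequality shows that $N\ge480r\kappa(V)/\varepsilon^2$ suffices.

For the upper bound in (b), split the complete graph on the Majorana labels into $2m-1$ perfect matchings. Measure each on $N'$ copies. The batches are independent and $\chi\le2$, so the resulting unbiased estimate of $\Gamma$ has covariance at most $2I/N'$. The same projection succeeds for $N'\ge24r/\varepsilon^2$.

For the lower bounds, take a learner using $N$ copies. Restrict it to the ball $|\Gamma|\le b$ in $V$, where $b=100\varepsilon\le1/10$. Replace its output by a trace-norm nearest state from this ball. By Lemma 8, the covariance error is then at most $8\varepsilon$ with probability at least $2/3$.

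Run the learner 144 times. Select an estimate lying within $16\varepsilon$ of more than half of the estimates, or any estimate if there is none. By Hoeffding's inequality, its error exceeds $24\varepsilon$ with probability at most $e^{-8}$. Its mean squared error is at most $576\varepsilon^2+4b^2e^{-8}\le600\varepsilon^2$.

Give $r$ orthonormal coordinates of $V$ independent cosine-squared priors on $[-b/\sqrt r,b/\sqrt r]$. Then $J=(\pi^2r/b^2)I$. Combine (11) with $\operatorname{tr}M^{-1}\ge r^2/\operatorname{tr}M$ to get

$$\operatorname{tr}\bar{\mathcal I}\ge\frac{r^2}{\varepsilon^2}\Big(\frac1{600}-\frac{\pi^2}{10^4}\Big)\ge\frac{r^2}{1500\,\varepsilon^2}.$$

The repeated protocol uses $144N$ copies. Lemma 5 bounds the left side by $576Nr$. For a Gaussian learner, Lemma 7 bounds it by $576Nm\mu(V)$. Both lower bounds follow.

Part (c) is a standard random-subspace estimate, of the kind used in [20]. We may assume $m>144$, since $\mu\le1$ always. Generate $V$ from a tuple $G$ of $m$ independent standard Gaussian elements of $\mathfrak g$. For unit vectors $u,v,w$, the variable $u^TG_vw$ is centered Gaussian with variance at most one.

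Take $1/6$-nets of the three spheres, giving at most $13^{5m}$ triples. The supremum of the trilinear form is at most twice its maximum on the nets. A union bound at level $6\sqrt m$ gives $\|G_v\|\le12\sqrt m$ for all unit $v$, except with probability $e^{-5m}$.

The least singular value of a $p\times m$ standard Gaussian matrix is below $\sqrt p-\sqrt m-t$ with probability at most $e^{-t^2/2}$ [21]. With $p=m(2m-1)$ and $t=m/5$, this gives $|G_v|\ge m$ for all unit $v$, except with probability $e^{-m}$. On both events, $\mu(V)\le144/m$ and $\Delta(V)\le m\mu(V)\le144$. $\square$

For the estimation problem of Theorem 1, the loss in copies cannot exceed order $m$. The matching estimate from $(2m-1)N$ copies has covariance at most $2I/N\le2F^{-1}/N$ for every positive definite $F\in\mathcal P_k$. By (9), the Gaussian minimax risk with that many copies is at most $2\Phi_{N,k}(A)\le60\mathcal R_{N,k}(A)$, for every list.

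A smaller separation can be made explicit with number-conserving observables. Let $m$ be an odd prime. On a ring of $m$ sites, consider the hoppings

$$T_j=\sum_{x\in\mathbb Z_m}e^{2\pi ij^2x/m}\,|x+j\rangle\langle x|,\qquad1\le j\le(m-1)/2 .$$

For complex coefficients $c_j$, put $T=\sum_jc_jT_j$ and $H=T+T^\dagger$. Let $V$ consist of the matrices $X$ with $Q(X)=2\sum_{x,y}H_{xy}a_x^\dagger a_y$. Then $\dim V=m-1$, $\|X\|=\|H\|$ and $|X|^2=\operatorname{tr}H^2=2m|c|^2$.

The real and imaginary coordinates of $c$ give an orthonormal basis with $\|X\|^2\le2/m$, so $\kappa(V)\le2$. The trace of $T_{j_1}^\dagger T_{j_2}T_{j_3}^\dagger T_{j_4}$ vanishes unless $(j_1,j_3)$ and $(j_2,j_4)$ have equal sums and equal sums of squares modulo $m$. These conditions force the unordered pairs to agree. Hence $\|T\|^4\le\operatorname{tr}(T^\dagger T)^2\le2m|c|^4$, and $\mu(V)\le\sqrt{8/m}$. By Theorem 3, this family takes $\Theta(m/\varepsilon^2)$ single copies, while Gaussian protocols need $\Omega(m^{3/2}/\varepsilon^2)$.

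## 7 Scope and implementation

The schedule (4) has polynomial length. It is computed before the experiment from exponentials and inverses of polynomial-size matrices. Each step consists of a Gaussian change of modes and an ideal nondestructive readout of one weighted particle count. We treat the arithmetic and the real-valued outcomes exactly, and give no finite-precision or detector-noise analysis. Brouwer's theorem enters only the lower bound. Neither the constants nor the schedule length have been optimized.

Theorem 1 concerns a fixed quadratic loss and the worst case over all Gaussian states, pure ones included. It does not give the local optimum near a particular almost pure state, where occupation-sensitive measurements such as those of [1] can do better. Its lower bound excludes quantum memory between blocks. The trace-norm upper bounds in Theorem 3 use the promise $\|\Gamma\|\le1/2$. Observables of degree four and higher are not covered.

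## Contributions

An AI model developed the arguments and wrote this manuscript. The proofs have not been checked numerically, formally verified or externally reviewed.
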